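# A short proof of the Yamada–Takeda convex hull theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamada and Takeda proved that, under primal and dual Slater conditions, two convex quadratic inequalities describe the convex hull of the epigraph of a quadratic program with one quadratic constraint. Their proof and the later direct proof of Wang and Kılınç-Karzan split into cases and follow a null vector at an endpoint of the interval of convexifying multipliers. In this paper, we use instead the multiplier whose aggregated constraint is tight at the point to be decomposed, whether or not that constraint is convex. Every direction of nonpositive curvature of that constraint then gives the required decomposition. The proof has no case analysis, uses no eigenvalues, duality or extreme points, and needs only the dual Slater condition. If the interval is merely nonempty, the same argument gives the closed convex hull.

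**Keywords** Quadratically constrained quadratic program · Generalized trust region subproblem · Convex hull · Lagrangian aggregation

## 1 Introduction

Our subject is the quadratically constrained quadratic program with one constraint (1-QCQP):

$$
\begin{array}{ll}
\underset{\boldsymbol x\in\mathbb R^n}{\text{minimize}} & f(\boldsymbol x):=\boldsymbol x^\top Q_0\boldsymbol x+2\boldsymbol q_0^\top\boldsymbol x+\gamma_0\\
\text{subject to} & g(\boldsymbol x):=\boldsymbol x^\top Q_1\boldsymbol x+2\boldsymbol q_1^\top\boldsymbol x+\gamma_1\le 0,
\end{array}\tag{1}
$$

where $Q_0$ and $Q_1$ are symmetric and may be indefinite. Problem (1) is also called the generalized trust region subproblem.

Yamada and Takeda [13] solve (1) in every iteration of their successive Lagrangian relaxation algorithm. Their solution method rests on a convex hull theorem [13, Theorem 2]: under primal and dual Slater conditions, the convex hull of the epigraph of (1) is given by two explicit convex quadratic inequalities.

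Several authors have obtained related results. Yıldıran [14], Modaresi and Vielma [5], and Burer and Kılınç-Karzan [1] studied convex hulls of sets defined by two quadratic or conic quadratic inequalities. Ho-Nguyen and Kılınç-Karzan [3] treated the epigraph of the trust region subproblem. Jiang and Li [4] derived the same convex reformulation as [13] and proved equality of optimal values by the S-lemma. Wang and Kılınç-Karzan gave a direct proof of the convex hull theorem when both matrices have a negative eigenvalue [8], and developed general criteria for problems with many constraints [9, 10]. The proof in [8] is the simplest self-contained one known to us, and it is the closest to ours.

In this paper, we give a shorter proof of the full theorem. The earlier direct proofs begin at an endpoint of the interval of multipliers $\sigma\ge0$ for which $f+\sigma g$ is convex. They must therefore decide which endpoint to use, whether it is finite, and whether the corresponding matrix is singular. We begin at the point $(\boldsymbol x,t)$ to be decomposed and solve $f(\boldsymbol x)+\mu g(\boldsymbol x)=t$ for $\mu$. None of these questions then arises, and one comparison of signs produces the decomposition. Our contribution is this argument; we claim no novelty for the statements.

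Section 2 recalls the relaxation and the existing proofs. Section 3 states the theorem, outlines our proof and compares it with the earlier ones. Section 4 gives two further uses of the argument, and Sect. 5 concludes. Complete proofs of both theorems are given in the Appendix.

Matrices are written in uppercase and vectors in bold. We write $A\succ O$ or $A\succeq O$ when $A$ is positive definite or semidefinite, and we put $Q(\sigma):=Q_0+\sigma Q_1$. The convex hull and the closure are denoted by $\operatorname{conv}$ and $\operatorname{cl}$.

## 2 Existing convex hull results for 1-QCQP

### 2.1 Convex quadratic relaxation

Problem (1) amounts to minimizing $t$ over

$$
\Delta:=\{(\boldsymbol x,t)\mid f(\boldsymbol x)\le t,\ g(\boldsymbol x)\le0\}.\tag{2}
$$

The set $S:=\{\sigma\ge0\mid Q(\sigma)\succeq O\}$ is a closed interval, since the positive semidefinite cone is closed and convex. Suppose that $S\neq\emptyset$, and let $\underline\sigma:=\inf S$ and $\bar\sigma:=\sup S$. The relaxation in [13, (26)–(28)] minimizes $t$ over

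$$
\Delta_{\rm rel}:=\{(\boldsymbol x,t)\mid f(\boldsymbol x)+\underline\sigma g(\boldsymbol x)\le t,\ \ f(\boldsymbol x)+\bar\sigma g(\boldsymbol x)\le t\},\tag{3}
$$

where the second inequality means $g(\boldsymbol x)\le0$ if $\bar\sigma=+\infty$.

An affine function is nonpositive on $[a,b]$ exactly when it is so at $a$ and $b$. It is nonpositive on $[a,\infty)$ exactly when its value at $a$ and its slope are nonpositive. Hence

$$
\begin{aligned}
\Delta&=\{(\boldsymbol x,t)\mid f(\boldsymbol x)+\sigma g(\boldsymbol x)\le t\ \text{ for all }\sigma\ge0\},\\
\Delta_{\rm rel}&=\{(\boldsymbol x,t)\mid f(\boldsymbol x)+\sigma g(\boldsymbol x)\le t\ \text{ for all }\sigma\in S\}.
\end{aligned}\tag{4}
$$

Such descriptions by aggregated constraints are standard; see [2, 8].

### 2.2 Direct proofs using null vectors

The proof in [13] first lowers $t$ as far as possible and then asks which inequalities of (3) are active. If both are, the point lies in $\Delta$. If only one is, a separate argument shows that either the point lies in $\Delta$ or the matrix of that inequality is singular. Along a null vector, the two inequalities define a line and a parabola. The parabola is shown to be nondegenerate, and the intersection points give the decomposition. The proof is written out for $Q_1\not\succeq O$, and the remaining case is omitted as similar.

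The proof in [8, Lemma 3] assumes that $Q_0$ and $Q_1$ both have a negative eigenvalue. Then $\bar\sigma$ is finite and both endpoint matrices are singular. There are three cases, according to the sign of $g(\boldsymbol x)$. In the two nontrivial cases, one takes a null vector at the appropriate endpoint and tilts it in the $t$-direction to keep that constraint constant. The other constraint is then shown to be strongly convex along the resulting line. A similar division into three cases proves equality of optimal values in [11, Lemma 13].

### 2.3 Proofs using general exactness criteria

The criteria in [9, 10] apply to many constraints and need more preparation. The decomposition in [9] proceeds by induction over the faces of the multiplier set. In [10, Lemma 2], the task is reduced to showing that no point of $\Delta_{\rm rel}\setminus\Delta$ is extreme. This reduction requires the recession cone of $\Delta_{\rm rel}$ and the representation theorem for closed convex sets containing no lines [6, Theorem 18.5]. A suitable direction must then still be constructed at each such point.

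## 3 Proposed proof

### 3.1 Assumption

**Assumption 1** (Dual Slater condition) There is a $\tau\ge0$ such that $Q(\tau)\succ O$.

The primal Slater condition, that $g$ is negative somewhere, is also assumed in [13]. We do not use it.

### 3.2 The convex hull theorem

**Theorem 1** (cf. [13, Theorem 2]) *Under Assumption 1, $\Delta_{\rm rel}=\operatorname{conv}(\Delta)$. Moreover, every point of $\Delta_{\rm rel}\setminus\Delta$ is a convex combination of two points of $\Delta$ at which $g$ vanishes.*

The Appendix proves this from (4). In outline, a point $(\boldsymbol x,t)\in\Delta_{\rm rel}\setminus\Delta$ is decomposed as follows.

**Step 1:** Solve $f(\boldsymbol x)+\mu g(\boldsymbol x)=t$ for $\mu$.

**Step 2:** Take any $\boldsymbol d\ne\boldsymbol 0$ with $\boldsymbol d^\top Q(\mu)\boldsymbol d\le0$.

**Step 3:** Take the two zeros $\boldsymbol y,\boldsymbol z$ of $g$ on the line $\boldsymbol x+\mathbb R\boldsymbol d$.

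Comparing $\mu$ with $\tau$ shows that these zeros exist and lie on opposite sides of $\boldsymbol x$. Since $f+\mu g$ is concave on the line, the chord joining $(\boldsymbol y,f(\boldsymbol y))$ and $(\boldsymbol z,f(\boldsymbol z))$ passes through or below $(\boldsymbol x,t)$.

### 3.3 Comparison with existing proofs

Table 1 compares the direct proofs. Ours does not use the endpoints of $S$ once (4) is written down. As a result, it treats both signs of $g(\boldsymbol x)$ together, and the situations $\underline\sigma=0$ and $\bar\sigma=+\infty$ need no attention. The direction $\boldsymbol d$ comes from a single fact, that positive definiteness is preserved by small perturbations. None of the tools in Sect. 2.3 is needed.

**Table 1** Ingredients of the direct proofs

| | [13] | [8] | This paper |
|---|---|---|---|
| Extra restriction on the matrices in the written proof | $Q_1\not\succeq O$ | $Q_0\not\succeq O$ and $Q_1\not\succeq O$ | None |
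| Case analysis | Active constraints; singularity of the active matrix | Three signs of $g(\boldsymbol x)$ | None |
| Direction | Null vector at an endpoint | Null vector at an endpoint, tilted in $t$ | Any $\boldsymbol d\ne\boldsymbol 0$ with $\boldsymbol d^\top Q(\mu)\boldsymbol d\le0$ |

**Remark 1** Several ingredients are borrowed. Decomposing along a chord with both ends on $\{g=0\}$ is the plan of [13] and [8]. A perturbation of a positive definite multiplier appears in [9, Lemma 3], and convex aggregations that are tight at a given point are central to [10]. Obtaining two roots from the opposite signs of two coefficients is familiar from the rank-one decomposition of Sturm and Zhang [7].

What we add is to let $\mu$ leave $S$, to ask only for concavity along the line, and to replace the case analysis by the single inequality (5). When $t$ is minimal for the given $\boldsymbol x$, the multiplier $\mu$ is an endpoint of $S$ and $\boldsymbol d$ is a null vector, so we recover the earlier chords. The proof does not need this fact.

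For an example with $\mu\notin S$, let $f(\boldsymbol x)=-x_1^2-2x_2^2$ and $g(\boldsymbol x)=x_1^2+x_2^2-1$, so that $S=[2,\infty)$. At $(\boldsymbol x,t)=(\boldsymbol 0,-1)$ we have $\mu=1$ and $Q(\mu)=\operatorname{diag}(0,-1)$. Every nonzero direction is then admissible in Step 2.

## 4 Further uses of the argument

### 4.1 Recovering an optimal solution

Let Assumption 1 hold, and let $(\boldsymbol x,t)$ minimize $t$ over $\Delta_{\rm rel}$. Since $\Delta\subseteq\Delta_{\rm rel}$, we have $f\ge t$ on the feasible region of (1). If $(\boldsymbol x,t)\in\Delta$, then $\boldsymbol x$ solves (1). Otherwise, Steps 1–3 give feasible points $\boldsymbol y$ and $\boldsymbol z$, and inequality (6) in the Appendix forces $f(\boldsymbol y)=f(\boldsymbol z)=t$. Both points therefore solve (1). This gives the recovery procedure of [13, Remark 3].

### 4.2 Closed convex hull without Slater conditions

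The next statement was proved in [8, Theorem 2] for matrices that both have a negative eigenvalue, by perturbing $Q_0$ and reducing to the definite case. Our argument gives it without changing the data.

**Theorem 2** *Suppose that $S\ne\emptyset$. For every $(\boldsymbol x,t)\in\Delta_{\rm rel}$ and $\epsilon>0$, the point $(\boldsymbol x,t+\epsilon)$ is a convex combination of at most two points of $\Delta$. Consequently, $\Delta_{\rm rel}=\operatorname{cl}\operatorname{conv}(\Delta)$.*

The closure cannot be omitted. For $f(\boldsymbol x)=x_1^2$ and $g(\boldsymbol x)=1-x_1x_2$, we have $S=\{0\}$ and $(\boldsymbol 0,0)\in\Delta_{\rm rel}$, whereas $t>0$ throughout $\operatorname{conv}(\Delta)$.

**Remark 2** Replace $\sigma\ge0$ by $\sigma\in\mathbb R$ in $S$ and in (4), allow $\tau\in\mathbb R$, and take (4) as the definition of the two sets. Then $\Delta$ becomes $\{f\le t,\ g=0\}$, and both theorems hold with the same proofs. If $Q_0\not\succeq O$ and the original $S$ is nonempty, this change leaves $S$ unaltered, because the new $S$ is an interval that meets $[0,\infty)$ and omits $0$. We thus also obtain the refinement in [8, Theorems 1 and 2] that, in their setting, the points with $g=0$ generate the whole convex hull or closed convex hull, respectively.

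## 5 Conclusions

We proved the convex hull theorem of Yamada and Takeda under the dual Slater condition alone. Choosing the multiplier from the point to be decomposed removes the case analysis and the study of singular matrices found in the earlier direct proofs. The same choice gives the closed convex hull whenever $S$ is nonempty. The argument relies on the multiplier being a scalar, and we make no claim for two or more constraints.

## A Proofs of Theorems

### Proof of Theorem 1

*Proof* By (4), $\Delta_{\rm rel}$ contains $\Delta$ and is an intersection of epigraphs of convex functions. Hence $\operatorname{conv}(\Delta)\subseteq\Delta_{\rm rel}$.

Conversely, let $(\boldsymbol x,t)\in\Delta_{\rm rel}\setminus\Delta$ and put $\ell(\sigma):=f(\boldsymbol x)+\sigma g(\boldsymbol x)-t$. By (4), $\ell\le0$ on $S$, which contains $\tau$, while $\ell(\rho)>0$ for some $\rho\ge0$. So the slope $g(\boldsymbol x)$ is nonzero, and $\ell$ has a zero $\mu\ge0$. The matrix $Q(\mu)$ is not positive definite, for otherwise a small move from $\mu$ toward $\rho$ would stay in $S$ and make $\ell$ positive. Choose $\boldsymbol d\ne\boldsymbol 0$ with $\boldsymbol d^\top Q(\mu)\boldsymbol d\le0$. Then

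$$
(\mu-\tau)\,\boldsymbol d^\top Q_1\boldsymbol d
=\boldsymbol d^\top Q(\mu)\boldsymbol d-\boldsymbol d^\top Q(\tau)\boldsymbol d
\;<\;0\;\le\;\ell(\mu)-\ell(\tau)=(\mu-\tau)\,g(\boldsymbol x).\tag{5}
$$

Since $g(\boldsymbol x)\ne0$, the numbers $\boldsymbol d^\top Q_1\boldsymbol d$ and $g(\boldsymbol x)$ have strictly opposite signs. They are the leading and constant coefficients of $s\mapsto g(\boldsymbol x+s\boldsymbol d)$, so this quadratic has a negative and a positive root. Thus $\boldsymbol x=\theta\boldsymbol y+(1-\theta)\boldsymbol z$ with $0<\theta<1$, where $\boldsymbol y,\boldsymbol z\in\boldsymbol x+\mathbb R\boldsymbol d$ and $g(\boldsymbol y)=g(\boldsymbol z)=0$. By the choice of $\boldsymbol d$, the function $f+\mu g$ is concave on this line, and so

$$
\theta f(\boldsymbol y)+(1-\theta)f(\boldsymbol z)\le f(\boldsymbol x)+\mu g(\boldsymbol x)=t.\tag{6}
$$

Let $\delta\ge0$ be the slack in (6). Then $(\boldsymbol x,t)=\theta\,(\boldsymbol y,f(\boldsymbol y)+\delta)+(1-\theta)\,(\boldsymbol z,f(\boldsymbol z)+\delta)$, and both points lie in $\Delta$. □

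### Proof of Theorem 2

*Proof* We may assume that $(\boldsymbol x,t+\epsilon)\notin\Delta$. Take any $\tau\in S$, and define $\ell$ as above with $t+\epsilon$ in place of $t$. As before, $g(\boldsymbol x)\neq0$ and $\ell$ has a zero $\mu\ge0$. Now $\ell\le-\epsilon$ on $S$, so $\mu\notin S$. Hence there is a $\boldsymbol d$ with

$$
\boldsymbol d^\top Q(\mu)\boldsymbol d<0\le\boldsymbol d^\top Q(\tau)\boldsymbol d.
$$

This gives (5), and the rest of the preceding proof decomposes $(\boldsymbol x,t+\epsilon)$. Letting $\epsilon\to0$ yields $\Delta_{\rm rel}\subseteq\operatorname{cl}\operatorname{conv}(\Delta)$. The reverse inclusion holds because $\Delta_{\rm rel}$ is closed and convex and contains $\Delta$. □
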